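# Capturing Ridge Functions from Point Queries Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge function $f(x)=g(a\cdot x)$ on $[0,1]^N$ escapes the curse of dimensionality when its direction $a$ is nonnegative and compressible. For $g\in C^s$, $s>1$, and $a$ in weak $\ell_q$, Cohen, Daubechies, DeVore, Kerkyacharian and Picard recover $f$ from $n$ adaptively chosen values at the rate $n^{-\min(s,1/q-1)}$, up to a logarithm. We ask what is possible when all points must be chosen before any value is seen. For $s\ge1$ and $\log(eN)\le n\le N^{1/q}$, we determine the optimal uniform error up to constants independent of $n$ and $N$. For $n\le N$ its exponent is $(1-q)\min(s,1/q)$, so a power of $n$ is lost precisely when $sq<1$. We also find the optimal error for monotone $g$ with $s<1$, where the exponent becomes $2s(1-q)/(2+q(1-s))$. All these errors are attained by independent samples from one probability measure, which does not depend on $s$, $q$ or $n$.

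## 1 Introduction

A function of many variables can be recovered from few values only if it has structure beyond smoothness. The simplest such structure is that of a ridge function $f(x)=g(a\cdot x)$, with unknown profile $g$ and unknown direction $a$. Even this is not enough, since the curse of dimensionality persists for ridge functions on the ball [9] and on the cube [3]. It was discovered in [2] that the curse disappears on $\Omega=[0,1]^N$ if the entries of $a$ are nonnegative. When they are normalized to have sum one, $f(t\mathbf 1)=g(t)$ for $\mathbf 1:=(1,\dots,1)$. One can therefore search the diagonal for a place where $g$ is steep, and take compressed sensing measurements of $a$ there.

This search is unavailable when the values come from one batch of experiments. On convex symmetric classes, fixing the points in advance costs at most a factor two in the error [10], but ridge functions do not form a convex class. The algorithms of [4, 7] find $a$ from points chosen in advance by assuming that $|g'|$ is bounded below, on average or at a known point. For the classes on the ball studied in [9], adaptivity brings no substantial gain. It is known to help in ridge bandits with random noise [12], and non-adaptive sampling with an unknown Lipschitz profile has been studied for $\ell_p$ regression on a finite set [6]. For uniform recovery in the model of [2], we know of no earlier non-adaptive method that avoids the curse.

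We now describe this model. For $m<s\le m+1$, with $m\ge0$ an integer, put
$$\|g\|_{C^s}:=|g^{(m)}|_{\mathrm{Lip}(s-m)}+\sum_{j=0}^m\|g^{(j)}\|_{C[0,1]}.$$
Fix $0<q<1$, $M\ge1$ and $N\ge17$. Let $\mathcal A$ be the set of $a\in\mathbb R^N$ with
$$a_i\ge0,\qquad \sum_i a_i=1,\qquad a_i^*\le Mi^{-1/q},$$
where $a^*$ is the decreasing rearrangement of $a$. The class $\mathcal R=\mathcal R(s,q)$ consists of the functions $g(a\cdot x)$ with $a\in\mathcal A$ and $\|g\|_{C^s}\le1$. Its subclass with nondecreasing $g$ is denoted by $\mathcal R^\uparrow$. For $s>1$, the algorithm of [2] uses $O(n)$ adaptive queries and has error at most
$$C\Big(n^{-s}+\Big(\frac{\log(eN/n)}{n}\Big)^{1/q-1}\Big),\tag{1.1}$$
where the second term is absent if $n\ge N$.

Our question is how much of (1.1) is due to adaptivity. That is, we want the order of
$$e_n(\mathcal R):=\inf_{x^{(1)},\dots,x^{(n)}\in\Omega}\ \inf_{\Delta:\mathbb R^n\to C(\Omega)}\ \sup_{f\in\mathcal R}\big\|f-\Delta\big(f(x^{(1)}),\dots,f(x^{(n)})\big)\big\|_{C(\Omega)}.$$
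To state the answer, put $\beta:=q/(1-q)$ and
$$H(k):=k\log(eN/k)\quad(1\le k\le N),\qquad H(k):=N\quad(k\ge N).$$
For $s\ge1$, the number of fixed queries needed for accuracy $\epsilon$ is governed by
$$\mathcal N(\epsilon):=\max_{\epsilon^{1/s}\le w\le1}\ \frac1w\,H\big((w^{s-1}/\epsilon)^\beta\big).\tag{1.2}$$
This formula has a simple meaning. A profile supported in a window of width $w$ can have slope $w^{s-1}$, in which case $a$ is needed to accuracy $\epsilon w^{1-s}$. Compressed sensing gives accuracy $\delta$ from about $H(\delta^{-\beta})$ measurements. A fixed design has to provide them in each of the $1/w$ windows.

In §3 and §4 we prove the corresponding upper and lower bounds. For $s\ge1$ they give
$$e_n(\mathcal R)\asymp\begin{cases}\big(\log(eN/n^q)/n\big)^{s(1-q)},& sq\le1,\quad \log(eN)\le n\le N^{1/q},\\[2pt] \big(\log(eN/n)/n\big)^{1/q-1},& sq>1,\quad \log(eN)\le n\le N,\\[2pt] N^{s-1/q}\,n^{1-s},& sq>1,\quad N\le n\le N^{1/q},\end{cases}\tag{1.3}$$
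with constants depending only on $s,q,M$. In the remaining range we obtain
$$c(N/n)^s\le e_n(\mathcal R)\le C\big(N\log^6n/n\big)^s,\qquad n\ge N^{1/q}.\tag{1.4}$$
Thus adaptivity is never needed to avoid the curse. For $n\le N$, it is not even needed to reach (1.1) when $sq>1$, whereas it gains a power of $n$ when $sq<1$. For example, $s=2$ and $q=1/4$ give the exponent $2$ with adaptivity and $3/2$ without.

In §5 we treat the second class considered in [2], that of monotone profiles with $0<s\le1$. Here staircase profiles create a further obstruction, and
$$e_n(\mathcal R^\uparrow)\asymp\Big(\frac{\log N}{n}\Big)^{\frac{2s(1-q)}{2+q(1-s)}},\qquad \log(eN)\le n\le N.\tag{1.5}$$
Section 6 discusses other linear measurements and what remains open.

## 2 Preliminaries on directions and profiles

Constants $c,C>0$ depend only on $s,q,M$ and may change from line to line. The constants $c_0,C_0$ are absolute. We write $\|\cdot\|_p$ for the norm or quasi-norm of $\ell_p^N$, and $\mathbf e:=(1,0,\dots,0)$. Note that $1/\beta=1/q-1$.

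Let $\bar H(k):=H(k)$ for $k\le N$ and $\bar H(k):=N\log(ek/N)$ for $k\ge N$. Both $H$ and $\bar H$ are nondecreasing, while $H(k)/k$ and $\bar H(k)/k$ are nonincreasing. Moreover,
$$\log(ek)\le\bar H(k)\le H(k)\log(ek).\tag{2.1}$$
We shall also use
$$\frac{\log(eN/m)}{m}\ge\frac1{8k},\qquad 1\le k\le N,\quad 1\le m\le\min(N,2H(k)).\tag{2.2}$$
Indeed, with $y:=\log(eN/k)$ we have $m\le2ky$ and $\log(eN/m)\ge\max(1,y-\log 2y)\ge y/4$.

The following is the lower bound for Gelfand widths in [5, Theorem 1.1].

**Width Property:** *If $1\le m<N$, every subspace of $\mathbb R^N$ of codimension at most $m$ contains $u\ne0$ with*
$$\|u\|_1\ge c\min\big(1,\log(eN/m)/m\big)^{1/\beta}\|u\|_q.$$

For integers $k\ge1$, put
$$T_k:=\{v\in\mathbb R^N:\|v\|_2\le1,\ \|v\|_1\le\sqrt k\},\qquad \sigma_k:=k^{-1/\beta-1/2}.$$
Given two different directions $a,\tilde a\in\mathcal A$, we write
$$\delta:=\|a-\tilde a\|_1,\qquad\rho:=\|a-\tilde a\|_2,\qquad\kappa:=\delta^2/\rho^2.$$

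**Lemma 2.1** *(i) We have $1\le\kappa\le\min(N,C\delta^{-\beta})$.*

*(ii) For each integer $k\ge1$, the unit ball of $\ell_1^N$ has a subset $\mathcal A_k$ with $\log\#\mathcal A_k\le C\bar H(k)$ and $\mathcal A\subset\mathcal A_k+C\sigma_kT_k$.*

*(iii) If $u\ge0$ and $\|u\|_q^q\le1/2$, then $(1-\|u\|_1)\mathbf e+u\in\mathcal A$.*

**Proof:** (i) The bounds $1\le\kappa\le N$ are clear. Separating the $k$ largest entries of $a$ and of $\tilde a$ gives $\delta\le\sqrt{2k}\,\rho+Ck^{-1/\beta}$. Some integer $k\le C\delta^{-\beta}$ makes the last term at most $\delta/2$, and then $\kappa\le8k$.

(ii) Round each $a_i$ down to $a_i^0=m_ik^{-1/q}$ with $m_i$ an integer. Then
$$\|a-a^0\|_1\le\sum_i\min(k^{-1/q},Mi^{-1/q})\le C\sqrt k\,\sigma_k,\qquad\|a-a^0\|_2^2\le k^{-1/q}\|a-a^0\|_1\le C\sigma_k^2.$$
The vector $(m_i)$ is supported in a set of size $r:=\min(N,\lfloor M^qk\rfloor)$, and there are at most $e^{CH(k)}$ such sets. Also,
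$$\sum_i\log(1+m_i)\le\sum_{i\le r}\log\big(2M(k/i)^{1/q}\big)\le C\bar H(k).$$
Since $\sum_{m\ge0}(1+m)^{-2}<2$, each set carries at most $2^re^{2C\bar H(k)}$ such vectors.

(iii) The largest entry is at most one. For $i\ge2$, the $i$-th largest is at most $u^*_{i-1}\le(2i-2)^{-1/q}\le i^{-1/q}$. □

The next lemma is an instance of the small ball method of [8], applied to the sets $T_k$ used in [11].

**Lemma 2.2** *Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{-1,1\}^N$, with $m\ge C_0H(k)$. With probability at least $1-2e^{-c_0m}>0$, for all $v,b\in T_k$ with $\|v\|_2=1$, at least $m/32$ indices $j$ satisfy*
$$1/4\le\xi_j\cdot v\le100,\qquad|\xi_j\cdot b|\le100.\tag{2.3}$$

**Proof:** We may assume $k\le N$. Let $G:=m^{-1/2}\sum_j\xi_j$, and let $S^2$ be the sum of the $k$ largest $G_i^2$. Splitting off these coordinates shows that $|v\cdot G|\le2S$ for $v\in T_k$. Since $\mathbb Ee^{G_i^2/4}\le\sqrt2$, Jensen's inequality gives $\exp(\mathbb ES^2/4k)\le\sqrt2N/k$. Hence $\mathbb ES^2\le4H(k)$.

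Let $\psi:\mathbb R\to[0,1]$ be $4$-Lipschitz with $\psi(0)=0$. By symmetrization and contraction (see [1]),
$$Z:=\sup_{v\in T_k}\Big|\frac1m\sum_j\psi(\xi_j\cdot v)-\mathbb E\psi(\xi_1\cdot v)\Big|$$
has mean at most $64\sqrt{H(k)/m}$. For $C_0$ large, the bounded differences inequality gives $\mathbb P(Z>1/100)\le e^{-c_0m}$.

Apply this to the ramp $\psi_1$ rising from $0$ at $1/4$ to $1$ at $1/2$, and to $\psi_2(y):=\min(1,|y|/100)$. For a unit vector $v$ we have $\mathbb E(\xi_1\cdot v)^4\le3$, so the Paley–Zygmund inequality and symmetry give $\mathbb E\psi_1(\xi_1\cdot v)\ge3/32$. On $T_k$ we have $\mathbb E\psi_2(\xi_1\cdot v)\le1/100$. The proportion of indices satisfying (2.3) is therefore at least $\frac3{32}-\frac1{100}-2\cdot\frac2{100}>\frac1{32}$. □

Finally, we need three univariate facts. We write $\omega(g,r)$ for the modulus of continuity of $g$ on $[0,1]$.

**Lemma 2.3** *Let $\|g\|_{C^s}\le1$. For $s\ge1$, let $A\le1$ be the Lipschitz constant of $g$.*

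*(i) If $g$ has $\lceil s\rceil$ distinct zeros in an interval $I$, then $|g|\le|I|^s$ on $I$.*

*(ii) If $s\ge1$ and $0<r\le1$, then $A\le C(\omega(g,r)/r+r^{s-1})$.*

*(iii) If $s>1$, then $|g'|\ge A/2$ on some interval of length $cA^{1/(s-1)}$.*

**Proof:** For (i), Rolle's theorem gives a zero in $I$ of each derivative of order less than $s$, and we integrate successively. Part (ii) is trivial for $s=1$. For $s>1$, on any interval of length $r$, a Taylor polynomial $P$ satisfies $|g-P|\le r^s$ and $|g'-P'|\le r^{s-1}$. Markov's inequality for $P$ minus a constant gives (ii).

For (iii), take an interval containing a maximum point of $|g'|$. If $s\le2$, use the Hölder continuity of $g'$. If $s>2$, apply (ii) to $g'$ with $r=A^{1/(s-1)}$, which gives $|g''|\le CA/r$. □

## 3 A non-adaptive query algorithm

The query points are Bernoulli perturbations of diagonal points, as in [2]. Here the position and size of each perturbation are also random.

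**QSTEP: Draw the query points.** Choose independently

- $t\in(0,3/4]$ with density $\log(4/3)/(t\log^2t)$;
- $\lambda=0$ with probability $1/2$, and $\lambda=2^{-i}$ with probability $1/(i(i-1))$ for $i\ge3$;
- $\xi$ uniform on $\{-1,1\}^N$.

Form $x=t(\mathbf 1+\lambda\xi)\in\Omega$, and with probability $1/2$ replace it by its reflection $\mathbf 1-x$. Query $f$ at $n$ independent copies of this point.

**RSTEP: Fit the data.** Let $\hat f$ be any member of the class that agrees with $f$ at the query points.

To analyze this algorithm we compare two members $f=g(a\cdot x)$ and $\tilde f=\tilde g(\tilde a\cdot x)$ with the same data. The diagonal queries make $g$ and $\tilde g$ very close. Every other query $x$ then forces $g$ to take nearly equal values at $a\cdot x$ and $\tilde a\cdot x$. We think of this as a bridge between these two numbers. Bridges can be much shorter than $\delta$, so we shall have to join many of them.

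We fix notation, valid for all $s>0$. Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0=\epsilon_0(s,q,M)$ is sufficiently small, and put
$$h:=\epsilon^{1/s},\quad L:=\log(1/h),\quad k_0:=h^{-\beta},\quad K:=\min(k_0,N),\quad\gamma:=\frac h{L\sqrt K}.$$
Let $\Lambda:=1$ if $k_0\le N$, and $\Lambda:=L^6$ otherwise. For a large constant $D\ge1$, we assume
$$n\ge D\Lambda H(k_0)/h.\tag{3.1}$$
Since $H(k_0)\ge K$ and $\sqrt{k_0}\ge L^6$, this gives $n\gamma\ge DL^5$. By (2.1), we also have $\bar H(k_0)\le C\Lambda H(k_0)$.

A *cell* is an interval $[z_l,z_{l+1})$, with $z_l:=\frac h2(1+\gamma)^l$ and $l\ge0$, that meets $[h/2,2/3]$. It is *inner* if it meets $[h,1/2]$. There are at most $e^{CL}$ cells. The measure $d\nu:=dz/(z\log^2z)$ dominates Lebesgue measure on $(0,1)$ and gives each cell mass at least $c\gamma/L^2$.

Given $a\ne\tilde a$ and $\lambda=2^{-i}$, we call $z\in[h,1/2]$ *$(i,k)$-bridged* if some query point $x$ satisfies $a\cdot x,\ \tilde a\cdot x\in[3z/4,4z/3]$ and
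$$|a\cdot x-z|\le C_1(\gamma+\lambda\sigma_k)z,\qquad\tfrac15\lambda\rho z\le\tilde a\cdot x-a\cdot x\le120\lambda\rho z.\tag{3.2}$$

**Lemma 3.1** *There are constants $C_1,C_2$ such that, for all sufficiently large $D$ in (3.1), the following hold with probability at least $1-\epsilon$, both for the query points and for their reflections.*

**Property P1:** *Every cell contains a $t$ such that $t\mathbf 1$ is a query point.*

**Property P2:** *For all $a\ne\tilde a$ in $\mathcal A$ and all integers $3\le i\le2L$ and $k\ge\kappa$, there is a union $B$ of inner cells with*
$$\nu(B)\le C_2i^2\bar H(k)/n$$
*such that every point of $[h,1/2]\setminus B$ is $(i,k)$-bridged.*

**Proof:** Property P1 fails with probability at most $e^{CL}e^{-cn\gamma/L^2}\le\epsilon/4$.

For P2, fix $i$, $k$, a vector $a^0\in\mathcal A_k$, and a union $U$ of $J\ge1$ inner cells such that
$$n\nu(U)\ge C_2i^2\bar H(k).\tag{3.3}$$
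Call a query a *hit* if it was not reflected, has $\lambda=2^{-i}$, and satisfies $ty\in U$, where $y:=1+\lambda a^0\cdot\xi\in[7/8,9/8]$. Since $U\subset(0,5/8]$, we have $U/y\subset(0,3/4]$. Conditionally on $\xi$, the probability of a hit is therefore at least
$$\frac{\log(4/3)}{2i^2}\int_U\frac{dz}{z\log^2(y/z)}\ge\frac{c\,\nu(U)}{i^2}=:p.$$
Using auxiliary independent randomness, discard hits so that each query is retained with conditional probability exactly $p$. The set of retained indices is then independent of the vectors $\xi$.

By Chernoff's inequality, at least $np/2$ queries are retained, except with probability $e^{-np/8}$. If $C_2$ is large, (3.3) gives $np/2\ge C_0H(k)$. Lemma 2.2 now shows that, except with probability $3e^{-cnp}$,
$$\text{for all }v,b\in T_k\text{ with }\|v\|_2=1,\text{ some hit satisfies (2.3).}\tag{3.4}$$
We have both $np\ge cC_2\bar H(k)$ and $np\ge cJn\gamma/L^4\ge cDLJ$. Thus the probability that (3.4) fails for some admissible $i,k,a^0,U$ is at most
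$$6L\Big(\sum_{k\ge1}e^{(C-cC_2)\bar H(k)}\Big)\Big(\sum_{J\ge1}e^{(C-cD)LJ}\Big).$$
By (2.1) and $\epsilon=e^{-sL}$, this is at most $\epsilon/4$ when $C_2$ and $D$ are large.

Suppose that (3.4) always holds, and let $a,\tilde a,i,k$ be as in P2. Write $a=a^0+C\sigma_kb$ by Lemma 2.1(ii), and put $v:=(\tilde a-a)/\rho\in T_k$. Consider a hit $x$ satisfying (2.3), and any $z\in[h,1/2]$ in the cell of $ty$. Then
$$|ty-z|\le\gamma z,\qquad|a\cdot x-ty|\le100Ct\lambda\sigma_k,\qquad(\tilde a-a)\cdot x=t\lambda\rho\,\xi\cdot v.$$
As $\gamma\le1/27$, we have $6/7\le t/z\le32/27$. Also, $a\cdot x$ and $\tilde a\cdot x$ lie in $[7t/8,9t/8]$. Hence $x$ bridges $z$, for a suitable $C_1$.

It follows that the union $B$ of the inner cells containing an unbridged point of $[h,1/2]$ cannot satisfy (3.3). This proves P2. The reflected points have the same distribution, so the total failure probability is at most $\epsilon$. □

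For the rest of this section let $s\ge1$, and assume P1 and P2. Let $f,\tilde f\in\mathcal R$ have the same data. By P1, $g-\tilde g$ vanishes somewhere in every cell. Applying Lemma 2.3(i) to $(g-\tilde g)/2$ on $\lceil s\rceil$ consecutive cells and on $[0,h]$, and then reflecting, we get
$$|g(z)-\tilde g(z)|\le C(\gamma z)^s\quad(h/2\le z\le2/3),\qquad\|g-\tilde g\|_{C[0,1]}\le C\epsilon.\tag{3.5}$$
If $x$ bridges $z$, then $g(a\cdot x)=\tilde g(\tilde a\cdot x)$, and so
$$|g(\tilde a\cdot x)-g(a\cdot x)|\le C\gamma^sz.\tag{3.6}$$
Let $A$ be the Lipschitz constant of $g$, and let $\omega_0$ be the modulus of continuity of its restriction to $[h,1/2]$.

**Lemma 3.2** *If $a\ne\tilde a$, $\lambda=2^{-i}$, and $i,k$ are as in P2, then for all $r>0$,*
$$\omega_0(r)\le\omega_0(60\lambda\rho)+CA\,\frac{i^2\bar H(k)}n+\frac{Cr}{\lambda\rho}\big(\gamma^s+A\gamma+A\lambda\sigma_k\big).\tag{3.7}$$

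**Proof:** Take two points of $[h,1/2]$ at distance at most $r$. We move from the left one towards the right one, and stop when the remaining distance is at most $60\lambda\rho$.

If the current point $z$ is in $B$, move to the right end of its cell or to the target, whichever comes first. Together, these moves change $g$ by at most $A|B|\le A\nu(B)$.

Otherwise, take a query $x$ that bridges $z$ and move to $z^+:=z+(\tilde a-a)\cdot x$. Since $z\le1/2$, this does not pass the target. By (3.2) and (3.6),
$$|g(z^+)-g(z)|\le C\gamma^sz+2A|a\cdot x-z|\le\frac{C(z^+-z)}{\lambda\rho}\big(\gamma^s+A\gamma+A\lambda\sigma_k\big).$$
Each such move has length at least $\lambda\rho h/5$, so the process ends. Summing the changes gives (3.7). □

**Theorem 3.3** *Let $s\ge1$. There are constants $\epsilon_0,D,C$ such that, if $\epsilon\le\epsilon_0$ and $n\ge D\Lambda\mathcal N(\epsilon)$, then with probability at least $1-\epsilon$ the algorithm gives*
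$$\|f-\hat f\|_{C(\Omega)}\le C\epsilon\qquad\text{simultaneously for all }f\in\mathcal R(s,q).$$

**Proof:** Taking $w=h$ in (1.2) shows that (3.1) holds, so Lemma 3.1 applies. Put $\tilde f=\hat f$ and $E:=\omega(g,\delta)$. By (3.5), $\|f-\tilde f\|_{C(\Omega)}\le E+C\epsilon$. We must show that $E\le C\epsilon$, and we may assume $a\ne\tilde a$ and $A>0$.

We first prove that
$$E\le C(Ah+\epsilon)\qquad\text{if }\delta\ge h.\tag{3.8}$$
In this case Lemma 2.1(i) gives $\kappa\le CK$. With $k:=\lceil\max(\kappa,k_0)\rceil\le Ck_0$, we have
$$\bar H(k)\le Cnh,\qquad\sqrt\kappa\,\gamma\le Ch,\qquad\sqrt\kappa\,\gamma^s\le C\epsilon,\qquad\sqrt\kappa\,\sigma_k\le k^{-1/\beta}\le h.$$
Put $r_i:=60\cdot2^{-i}\rho$. Since $\delta/\rho=\sqrt\kappa$, (3.7) with $i=3$ gives
$$\omega_0(\delta)\le\omega_0(r_3)+C(Ah+\epsilon).$$
If $\rho\le h$, then $\omega_0(r_3)\le CAh$.

If $\rho>h$, we continue with shorter bridges. Now $\delta>h\sqrt\kappa$, so Lemma 2.1(i) gives $\kappa\le Ck_1$, where $k_1:=h^{-2\beta/(2+\beta)}$. Take $k:=\lceil\max(\kappa,k_1)\rceil$. Then $\sigma_k\le h$ and
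$$L^3\bar H(k)\le C\Lambda H(k_0)\le Cnh.$$
For $k_0>N$ this follows from (2.1). For $k_0\le N$ it follows from $H(k_1)\le(k_1/k_0)\log(ek_0/k_1)H(k_0)$, because $k_1/k_0$ is a positive power of $h$. For $4\le i\le i_0:=\lceil\log_2(1/h)\rceil$, we therefore obtain from (3.7)
$$\omega_0(r_{i-1})\le\omega_0(r_i)+C\big(Ah/L+\gamma^s+A\gamma+2^{-i}Ah\big).$$
Since $i_0\le2L$, $\gamma\le h/L$ and $r_{i_0}\le120h$, summation gives $\omega_0(r_3)\le C(Ah+\epsilon)$.

In both cases $\omega_0(\delta)\le C(Ah+\epsilon)$. The same argument applied to $f(\mathbf 1-x)=g(1-a\cdot x)$ treats $[1/2,1-h]$. On each of the two end intervals, $g$ varies by at most $Ah$. This proves (3.8).

Now let $R\ge1$ be a constant, and distinguish two cases.

If $\delta\ge Rh$, then Lemma 2.3(ii) with $r=Rh$ gives $Ah\le C(E/R+R^{s-1}\epsilon)$. We fix $R$ so large that (3.8) yields $E\le E/2+C\epsilon$, which settles this case.

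If $\delta<Rh$, we use $E\le A\delta$. This suffices for $s=1$. For $s>1$, let $I$ be the interval of Lemma 2.3(iii) and $w$ its length, so that $E\le Cw^{s-1}\delta$. There is nothing more to prove unless
$$w\ge4(R+2C_1)h\qquad\text{and}\qquad\delta\ge\epsilon w^{1-s}.\tag{3.9}$$
Put $k_w:=(w^{s-1}/\epsilon)^\beta\ge k_0$. Then $\kappa\le\min(N,Ck_w)$. With $k:=\lceil\max(\kappa,k_0)\rceil$, the definition (1.2) gives
$$\bar H(k)\le C\Lambda H(k_w)\le Cwn/D.$$
For $D$ large, the set $B$ in P2 with $i=3$ thus has length less than $w/4$.

After a reflection if necessary, the middle half of $I$ meets $[h,1/2]$ in an interval of length at least $w/4$. It therefore contains a point $z$ bridged by some query $x$. We have $|a\cdot x-z|\le2C_1h$ and $|(\tilde a-a)\cdot x|<Rh$, so by (3.9) both $a\cdot x$ and $\tilde a\cdot x$ lie in $I$. The mean value theorem, (3.2) and (3.6) now give $A\rho\le C\gamma^s$. Finally, $k_w\le\epsilon^{-\beta}=k_0^s$ implies $\kappa\le CK^s$, and so
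$$E\le A\rho\sqrt\kappa\le C(\gamma\sqrt K)^s\le C\epsilon.\qquad\square$$

## 4 Optimality of the algorithm

Lower bounds are obtained in [2, §6.2] by varying $g$ with $a$ fixed, or by varying $a$ with $g$ linear. Against fixed query points these constructions can be combined. We first hide $g$ from most of the points, and then hide the change of $a$ from the rest.

**Theorem 4.1** *If $s\ge1$, $0<\epsilon\le1$ and $n\le\mathcal N(\epsilon)/4$, then $e_n(\mathcal R)\ge c\epsilon$.*

**Proof:** Fix $n$ query points. Let $w$ attain the maximum in (1.2), and put $d:=\epsilon w^{1-s}\le w$ and $k:=\min(N,d^{-\beta})$. Divide $[0,1]$ into $\lceil1/w\rceil$ intervals of equal length $w'\in[w/2,w]$. The interior $I$ of one of them contains the first coordinates of only $m\le nw\le H(k)/4$ query points.

We have $m+1<N$ and $m+1\le2H(k)$. By the Width Property and (2.2), some $u\ne0$ is orthogonal to these $m$ points and to $\mathbf 1$, and satisfies $\|u\|_1\ge cd\|u\|_q$. Normalize it by $\|u\|_1=2\theta$, where $\theta:=c'd$ and the constant $c'\le1/16$ is small enough to ensure $\|u\|_q^q\le1/2$. The positive and negative parts $u^\pm$ both have sum $\theta$. By Lemma 2.1(iii),
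$$a:=(1-\theta)\mathbf e+u^+,\qquad\tilde a:=(1-\theta)\mathbf e+u^-$$
belong to $\mathcal A$. For every $x\in\Omega$, both $a\cdot x$ and $\tilde a\cdot x$ are within $\theta\le w'/8$ of $x_1$.

Fix a smooth $\psi$ supported in $[-1/4,1/4]$, with $\psi(y)=y$ for $|y|\le1/8$. If $t_0$ is the midpoint of $I$, then
$$g(t):=c\,(w')^s\psi\big((t-t_0)/w'\big)$$
satisfies $\|g\|_{C^s}\le1$ for small $c$. The functions $g(a\cdot x)$ and $g(\tilde a\cdot x)$ have the same data. Indeed, both vanish when $x_1\notin I$, and $u\cdot x=0$ at the other query points.

Since $\sum_{i\ge2}|u_i|\ge\theta$, there is $x\in\Omega$ with $x_1=t_0$ and $|u\cdot x|\ge\theta/2$. At this point the two functions differ by at least $c(w')^{s-1}\theta/2\ge c\epsilon$. Any decoder errs by half this amount on one of them. □

**Corollary 4.2** *The estimates (1.3) and (1.4) hold for all $s\ge1$.*

**Proof:** The argument of $H$ in (1.2) is $k_w=k_0(w/h)^p$, where $p:=(s-1)\beta$. Note that $p\le1$ if and only if $sq\le1$.

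We always have $\mathcal N(\epsilon)\le N/h$, with equality when $k_0\ge N$. Taking $h=N/(4n)$ in Theorem 4.1 and $h=DN\log^6n/n$ in Theorem 3.3 gives (1.4). Here and below, the trivial bound $e_n\le1$ covers the case $\epsilon>\epsilon_0$.

Suppose that $k_0\le N$. If $p\le1$, then $H(k_w)\le(w/h)H(k_0)$, and hence
$$\mathcal N(\epsilon)=k_0^{1/q}\log(eN/k_0).$$
If $p>1$, then $k^{1-1/p}\log(eN/k)$ is equivalent to an increasing function on $[1,N]$. Up to a constant, the maximum is then attained at the largest $w$ with $k_w\le N$. This gives
$$\mathcal N(\epsilon)\asymp H(\epsilon^{-\beta})\quad(\epsilon^{-\beta}\le N),\qquad\mathcal N(\epsilon)\asymp N(\epsilon N^{1/\beta})^{-1/(s-1)}\quad(\epsilon^{-\beta}\ge N).$$
These formulas show that $\mathcal N(\eta\epsilon)\ge c\eta^{-c}\mathcal N(\epsilon)$ for $0<\eta\le1$. So a constant factor in $n$ changes the corresponding $\epsilon$ by at most a constant factor.

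As $k_0$ runs from $1$ to $N$, $\mathcal N$ runs continuously from $\log(eN)$ to $N^{1/q}$, and $\Lambda=1$. In this range the two theorems give $e_n(\mathcal R)\asymp\epsilon$, where $\mathcal N(\epsilon)=n$. Solving for $\epsilon$ yields (1.3). □

## 5 Monotone profiles with $0<s\le1$

We keep the notation of §3 and define
$$\mathcal N^\uparrow(\epsilon):=K^{(1-s)/2}H(k_0)/h.$$
The new factor $K^{(1-s)/2}$ appears because a Hölder function can rise in many narrow steps, which most queries miss. For very small $\epsilon$ we have $\mathcal N^\uparrow(\epsilon)=N^{(3-s)/2}\epsilon^{-1/s}$, which is superlinear in the dimension when $s<1$. We use the same QSTEP, and choose $\hat f\in\mathcal R^\uparrow$ in RSTEP.

**Theorem 5.1** *Let $0<s\le1$. If $\epsilon\le\epsilon_0$ and $n\ge D\Lambda\mathcal N^\uparrow(\epsilon)$, then with probability at least $1-\epsilon$ we have $\|f-\hat f\|_{C(\Omega)}\le C\epsilon$ for all $f\in\mathcal R^\uparrow$.*

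**Proof:** Lemma 3.1 applies. Let $f,\tilde f\in\mathcal R^\uparrow$ have the same data. Property P1 again gives $\|g-\tilde g\|_{C[0,1]}\le C\epsilon$, which settles the case $\delta\le h$. For $\delta>h$, it suffices to prove that $g(1)-g(0)\le C\epsilon$.

By Lemma 2.1(i), $\rho\ge240r$, where $r:=ch/\sqrt K$. Apply P2 with $i=3$ and $k:=\lceil\max(\kappa,Rk_0)\rceil$. Since $\sigma_k\le R^{-1/2}h/\sqrt K$, a large constant $R$ and a small $\epsilon_0$ ensure $C_1(\gamma+\sigma_k)\le r$. If $x$ bridges $z$, then (3.2) gives
$$a\cdot x\le(1+r)z,\qquad\tilde a\cdot x\ge(1+5r)z.$$
As $\gamma\le Cr/L$, the interval $[(1+4r)z,(1+5r)z]$ contains a cell. It therefore contains a $t$ for which $t\mathbf 1$ is queried, and
$$g(t)=\tilde g(t)\le\tilde g(\tilde a\cdot x)=g(a\cdot x).$$
Hence $g$ is constant on $[(1+r)z,(1+4r)z]$.

Let $y_l:=h(1+r)^l$ and $I_l:=[y_l,y_{l+1}]$ for $l\ge0$, and suppose $y_{l+2}<1/2$. If $I_l\not\subset B$, then $g$ is constant on $I_{l+2}$, because $(1+r)^3\le1+4r$. If $I_l\subset B$, the rise of $g$ on $I_{l+2}$ is at most
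$$|I_{l+2}|^s\le Cr^{s-1}\int_{I_l}z^{s-1}dz\le Cr^{s-1}\nu(I_l).$$
Since $\nu(B)\le C\Lambda H(k_0)/n\le ChK^{(s-1)/2}$, we obtain
$$g(1/2)-g(0)\le y_2^s+Cr^{s-1}\nu(B)\le C\epsilon.$$
Applying this to $-f(\mathbf 1-x)$ and $-\tilde f(\mathbf 1-x)$ treats $[1/2,1]$. □

The Width Property does not suffice for the lower bound, since the change of direction must not push any query across a step. We first select many directions that place the queries in the same way relative to the steps. We then adapt the volume argument of [5] so that it stays within their convex hull.

**Theorem 5.2** *If $0<s\le1$, $0<\epsilon\le1$ and $n\le c\mathcal N^\uparrow(\epsilon)$, then $e_n(\mathcal R^\uparrow)\ge c\epsilon$.*

**Proof:** Fix the query points $x^{(1)},\dots,x^{(n)}$, and put
$$k:=\lfloor\min(k_0,(N-1)/16)\rfloor,\qquad b:=\lfloor(N-1)/k\rfloor\ge16,\qquad\theta:=4^{-1/q}h.$$
Then $k\asymp K$ and $k\log b\ge cH(k_0)$. Take $k$ disjoint blocks of size $b$ in $\{2,\dots,N\}$. Let $\mathcal V$ consist of the vectors with first entry $1-\theta$, one entry $\theta/k$ in each block, and zeros elsewhere. Let $\mathbb P$ be the uniform probability on $\mathcal V$.

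*The profile.* Put
$$d:=\theta/5,\qquad J:=\lceil k^{s/2}\rceil,\qquad\eta:=dJ^{-1/s}\le\min(d/J,\theta/\sqrt k).$$
For $t_0\in[1/4,1/2]$, call the intervals $(t_0+ld/J,\ t_0+ld/J+\eta]$, $0\le l<J$, the *steps*. Let $g$ be the continuous function with $g(0)=0$ that rises linearly by $\eta^s/4$ on each step and is constant on each complementary interval. Its total rise is $d^s/4$.

An interval of length $r\le d$ meets at most $2+rJ/d$ steps. Each contributes at most $\min(r^s,\eta^s)/4$, so $g$ rises there by at most $3r^s/4$. Thus $\|g\|_{C^s}\le1$.

*The position of the steps.* The *pattern* of $v\in\mathcal V$ is the list of $2Jn$ bits recording whether $v\cdot x^{(j)}\le y$, for every $j$ and every endpoint $y$ of a step. It determines the set $W$ of those $j$ for which $v\cdot x^{(j)}$ lies in a step.

Let $m_j$ be the mean of $v\cdot x^{(j)}$. By Hoeffding's inequality, the less likely value of the bit $(j,y)$ has probability $p\le\exp(-2k(y-m_j)^2/\theta^2)$. The entropy of this bit is at most $2\sqrt p$. Averaged over $t_0\in[1/4,1/2]$, it is therefore at most $C\theta/\sqrt k$. By subadditivity, the average entropy of the pattern is at most $CnJ\theta/\sqrt k$. The average of $\#W$ is at most $4nJ\eta$.

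The entropy of the pattern is the mean of $\log(1/\mathbb P(V))$, where $V$ is the set of vectors with the same pattern as $v$. We can therefore fix $t_0$ and one such set $V$, with its associated $W$, so that
$$\log(1/\mathbb P(V))+\#W\le Cnhk^{(s-1)/2}\le C\,\frac n{\mathcal N^\uparrow(\epsilon)}\,k\log b.\tag{5.1}$$

*The two directions.* Let $\Phi v:=(v\cdot x^{(j)})_{j\in W}$. On $Y:=\operatorname{span}\Phi(V-V)$, define
$$\|y\|_Y^q:=\inf\Big\{\sum_lc_l^q:\ y=\sum_lc_l\Phi(v_l-\tilde v_l),\ c_l\ge0,\ v_l,\tilde v_l\in V\Big\}.$$
This is a quasi-norm whose $q$-th power is subadditive, and $\Phi(V)$ lies in a translate of its unit ball. By comparing volumes, this ball can be covered by $C^{\#W}$ sets of diameter less than $1/4$. If $n/\mathcal N^\uparrow(\epsilon)$ is small enough, (5.1) thus gives $V'\subset V$ with
$$\mathbb P(V')>b^{-k/4},\qquad\operatorname{diam}_Y\Phi(V')<1/4.$$
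The vectors agreeing with a given one in at least $k/2$ blocks have probability at most $2^kb^{-k/2}\le b^{-k/4}$. Hence there are $v,\tilde v\in V'$ with $\|v-\tilde v\|_1>\theta$. Write
$$\Phi(v-\tilde v)=\sum_lc_l\Phi(v_l-\tilde v_l),\qquad\sum_lc_l^q\le4^{-q}.$$
Then $c_*:=\sum_lc_l\le1/4$. Define
$$a:=\frac{v+\sum_lc_l\tilde v_l}{1+c_*},\qquad\tilde a:=\frac{\tilde v+\sum_lc_lv_l}{1+c_*}.$$
Both vectors lie in the convex hull of $V$, and
$$\Phi a=\Phi\tilde a,\qquad\|a-\tilde a\|_1\ge\frac{\theta-2\theta c_*}{1+c_*}\ge2d.$$
Each has the form $(1-\theta)\mathbf e+u$, where $u\ge0$, $\|u\|_1=\theta$ and $\|u\|_q^q\le2\theta^qk^{1-q}\le1/2$. By Lemma 2.1(iii), both belong to $\mathcal A$.

The functions $g(a\cdot x)$ and $g(\tilde a\cdot x)$ have the same data. For $j\in W$ this follows from $\Phi a=\Phi\tilde a$. For $j\notin W$, all the numbers $v\cdot x^{(j)}$ with $v\in V$ lie in one interval on which $g$ is constant, and so do their convex combinations.

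Finally, for $i\ge2$ set $x_i=1$ if $\tilde a_i>a_i$, and $x_i=0$ otherwise. Since $\theta\le1/4$, we can choose $x_1\in[0,1]$ with $a\cdot x=t_0$. Then $\tilde a\cdot x\ge t_0+d$, and the two functions differ at $x$ by $d^s/4\ge c\epsilon$. □

For $k_0\le N$ we have $\mathcal N^\uparrow(\epsilon)=k_0^{1/q+(1-s)/2}\log(eN/k_0)$. If this equals $n\le N$, then $k_0\le N^q$, so the logarithm is equivalent to $\log N$. Solving for $\epsilon=k_0^{-s/\beta}$ as in Corollary 4.2 proves (1.5).

## 6 Concluding remarks

### 6.1 Other linear measurements

The loss in (1.3) is specific to point values. For $s>1$, the bound (1.1) is attained by $O(n)$ fixed linear functionals on $C^1(\Omega)$.

To see this, assume $n\ge\max(s,\log(eN))$, and let $k\le N$ be the largest integer with $H(k)\le n$. Fix $m=\lceil\max(32,C_0)\rceil n$ vectors $\xi_j$ satisfying Lemma 2.2. Measure $f(t_l\mathbf 1)$ at $t_l:=l/n$, $0\le l\le n$. These values determine the polynomial
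$$P(y):=\sum_{l<n}\big(g(t_{l+1})-g(t_l)\big)y^l.$$
Measure also
$$\sum_{l<n}j^l\int_{t_l}^{t_{l+1}}\xi_j\cdot\nabla f(t\mathbf 1)\,dt=P(j)\,\xi_j\cdot a,\qquad j=1,\dots,m.$$
If $f,\tilde f\in\mathcal R$ have the same measurements, Lemma 2.3(i) gives $\|g-\tilde g\|_{C[0,1]}\le Cn^{-s}$. If $P=0$, both profiles are within $Cn^{-s}$ of one constant, and we are done. Otherwise $\xi_j\cdot(a-\tilde a)\ne0$ for fewer than $n\le m/32$ indices. Then either $a=\tilde a$, or $k<\kappa\le N$. In the second case $n<N$, and Lemma 2.1(i) and (2.2) give $\delta\le C(\log(eN/n)/n)^{1/q-1}$.

### 6.2 Remaining questions

When $N<\epsilon^{-\beta/s}$, our upper and lower bounds on the number of queries differ by a power of $\log(1/\epsilon)$. We do not know whether a structured design removes this factor.

For $s<1$ without monotonicity, Theorem 5.2 shows that the exponent $s(1-q)$ cannot be attained, but we have not determined the optimal one.

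Finally, our results count queries only. RSTEP is a nonconvex feasibility problem, and it is open whether an efficient decoder attains the same errors.
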